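# One Step, Depth K: Signature Distillation of Early-Stopped Diffusion Models on Bounded Data Has Error exp(−Θ(K²))

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signature distillation trains a student to predict a diffusion sampler's output from a few iterated integrals of the driving Brownian motion. Its existing guarantee needs the step size to vanish. We determine the attainable error on every uniform mesh, including a single step, up to constants in the exponent. The teacher is a continuous-time, exact-score diffusion model with an analytic schedule and early stopping, and the data law is any compactly supported law other than a point mass. From one signature of depth $K$, the optimal student has error $\exp(-\Theta(K^2))$, although this signature does not determine the Brownian path beyond accuracy $\exp(-O(K))$. More generally, suppose that each of $N$ steps uses the $n$ signature coordinates of length at most $K$ with at most $q$ Brownian letters. For large $Nn$, the optimal error is then $(Nn)^{-\Theta(q)}$. The population minimiser of the local regression loss attains this rate, and so does progressive distillation. The lower bound holds for each teacher separately and against all measurable students.

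## 1 Introduction

A diffusion model generates a sample by integrating a stochastic differential equation (SDE) over many small steps [1]. Distillation replaces these steps by a few learned ones. The Sig-DEG method of Ge et al. [2] does so path by path. On each coarse step, the student receives a *partial signature* of the teacher's Brownian motion and regresses the next state on it. Partial signatures of adjacent steps can be merged exactly, so the procedure can be repeated until one step remains.

The theory in [2] concerns the opposite limit. Its universality theorem refines the mesh, because it rests on stochastic Taylor expansion, which is a small-time tool. The authors leave higher-order features and the choice of truncation to future work. This raises a basic question: **can signature depth replace sampling steps, and at what exchange rate?**

We answer this question up to constants in the exponent. The main idea is that merging can be approximately undone. From one signature of depth $K$, we compute group elements of depth proportional to $K$ for exponentially many subintervals. Each differs from the true signature of its subinterval by an error at either end, of size $e^{-cK}$. Adjacent errors are inverse to each other, and they cancel in the SDE solution to order proportional to $K$. The final error is $e^{-cK^2}$.

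**Contributions.** For teachers as in the abstract, specified in Section 3.1, we prove the following.

1. The optimal one-step error at depth $K$ is $\exp(-\Theta(K^2))$. For $N$ steps and partial signatures it is $(Nn)^{-\Theta(q)}$ (Theorem 1).
2. The upper bound is attained by an explicit decoder. Its first stage splits a signature in polynomially many exact arithmetic operations and does not depend on the teacher (Theorem 3).
3. The lower bound holds for every such teacher. It comes from the complex poles of the score.
4. Progressive distillation with exact regression at each stage attains the same rate, however many stages it uses (Corollary 4).

## 2 Related Work

### 2.1 Diffusion Distillation

Progressive distillation was introduced for deterministic samplers [3] and adapted to SDEs in [2]. Itô maps [4] and strong stochastic flow maps [5] also condition the student on the Brownian path. These methods use Gaussian features of the noise. In our notation Gaussian features correspond to $q=1$, where the error is polynomial in the number of features.

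### 2.2 Approximation from Signatures

Stochastic Taylor expansions give high-order approximations in small time [6, 7]. On a fixed interval, rates in the truncation depth have been obtained for linear functionals of the signature [8, 9]. We allow nonlinear functions, as Sig-DEG does. We know of no published bound of order $\exp(-cK^2)$ for this problem, in either direction.

The full signature determines a Brownian path [10], and quantitative inversion is available for smooth paths [11]. Reconstructing the path and then applying Lipschitz stability cannot give our rate (Remark 5).

Several of our tools are borrowed. Christoffel–Darboux kernels are used in [12] to recover a graph from its moments. Building an auxiliary function with many zeros by counting dimensions is the Thue–Siegel method. Our projection onto the nilpotent group is a variant of the barycentre in [13]. The lower bound combines Malliavin-type integration by parts with a net argument of the kind used for smallest singular values.

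## 3 Preliminaries

### 3.1 Diffusion Model

We rescale generation time to $[0,1]$. The teacher solves, in $\mathbb R^d$,
$$dY_t=b(t,Y_t)\,dt+\sigma(t)\,dW_t,\qquad b(t,y)=\alpha(t)y+\gamma(t)\,\frac{\int x\,e^{\kappa(t)\langle x,y\rangle-\nu(t)|x|^2}\mu(dx)}{\int e^{\kappa(t)\langle x,y\rangle-\nu(t)|x|^2}\mu(dx)}.$$
By Tweedie's formula, this is the form of the exact-score reverse SDE for the data law $\mu$. We assume:

- **(H1)** $\mu$ has compact support and is not a point mass.
- **(H2)** The scalar functions $\alpha,\gamma,\kappa,\nu,\sigma$ are real-analytic on the closed interval $[0,1]$, and $\gamma(0)\kappa(0)\sigma(0)\neq0$.
- **(H3)** $Y_0$ is independent of $W$, and $\mathbb E e^{c|Y_0|^2}<\infty$ for some $c>0$.

The variance-preserving schedule of [2], stopped at a positive noise level, satisfies (H2).

The derivatives $\nabla b$ and $\nabla^2b$ in $y$ are bounded, since they are given by cumulants of laws on the support of $\mu$. A complex displacement of $(t,y)$ by $c/(1+|y|)$ changes the exponent by at most $1/10$ on that support, if $c$ is small. Hence:

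- **(A)** For some $C_0$, the drift is $C_0$-Lipschitz in $y$. Around each $(t,y)\in[0,1]\times\mathbb R^d$, the coefficients extend holomorphically to the ball of radius $1/(C_0(1+|y|))$, where they are bounded by $C_0(1+|y|)$.

The noise is additive, so the flow $\Psi_{s,t}$ is defined pathwise and is $e^{C_0(t-s)}$-Lipschitz. By (H3), $\sup_t|Y_t|$ has Gaussian tails.

### 3.2 Partial Signatures

Let $S_{s,t}=(S^w_{s,t})_w$ be the Stratonovich signature of $(t,W_t)$. Words $w$ use the time letter $0$ and the Brownian letters $1,\dots,d$. For $t<s$ put $S_{s,t}=S_{t,s}^{-1}$.

Let $\mathcal W_{K,q}$ be the set of words of length at most $K$ with at most $q$ Brownian letters. For $1\le q\le K$, define
$$PS_{s,t}=(S^w_{s,t})_{w\in\mathcal W_{K,q}},\qquad n=|\mathcal W_{K,q}|.$$
The features of [2] are equivalent to the case $(K,q)=(2,1)$. The case $q=K$ is the full signature of depth $K$. Counting words gives
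$$\max\{K,\,2^q,\,(dK/q)^q\}\le n\le(edK/q)^{2q}.\tag{1}$$

Let $\mathcal V_{k,p}$ be the span of the functions $t\mapsto S^w_{0,t}$ with $w\in\mathcal W_{k,p}$, for a fixed sample path. We use three standard facts.

**(F1) Algebra** [14]. Chen's identity states that $S_{s,t}S_{t,u}=S_{s,u}$. Inversion reverses each word and multiplies its coordinate by $(-1)^{|w|}$. So $\mathcal V_{k,p}$ contains $t\mapsto S^w_{a,t}$ and $t\mapsto S^w_{t,a}$ for every $a$ and every $w\in\mathcal W_{k,p}$. The shuffle identity gives $\mathcal V_{k,p}\mathcal V_{k',p'}\subset\mathcal V_{k+k',p+p'}$, with deterministic structure constants.

**(F2) Hölder bound.** With probability at least $1-C_de^{-c_dH^2}$,
$$|S^w_{s,t}|\le(H|t-s|^{2/5})^{|w|}\quad\text{for all }w\text{ and all }s,t\in[0,1].$$
This combines the Gaussian tail of the Brownian rough path norm with Lyons' extension theorem [14, 15].

**(F3) Carbery–Wright inequality** [16]. If $Z$ lies in the sum of the Wiener chaoses of order at most $k$, then $\mathbb P\big(|Z|<(\delta/Ck)^k\|Z\|_{L^2}\big)\le\delta$, with $C$ universal.

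Let $\mathbb T^r$ be the group of tensors truncated at depth $r$ with constant term $1$. Let $\mathbb G^r\subset\mathbb T^r$ be the subgroup of truncated signatures of piecewise linear paths in $\mathbb R^{d+1}$. It consists of the exponentials of Lie elements, and it contains the truncations of $S_{s,t}$. Put
$$\|x\|=\max_{1\le|w|\le r}|x^w|^{1/|w|}.$$
Then $\|xx'\|\le\|x\|+\|x'\|$ on $\mathbb T^r$, and $\|x^{-1}\|=\|x\|$ on $\mathbb G^r$.

## 4 Signature Depth for Diffusion Distillation

### 4.1 The Optimal Error

Let $t_k=k/N$ and $PS_k=PS_{t_k,t_{k+1}}$. The population minimiser of the local squared loss of [2], and its rollout, are
$$G_k(y,s)=\mathbb E[\Psi_{t_k,t_{k+1}}(y)\mid PS_k=s],\qquad Z_0=Y_0,\quad Z_{k+1}=G_k(Z_k,PS_k).$$
Write $P=Nn$ for the total number of features.

**Theorem 1.** *Assume (H1)–(H3). There are a universal constant $c>0$ and teacher-dependent constants $C,P_0$ such that the following hold whenever $N\ge1$, $1\le q\le K$ and $P\ge P_0$.*

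*(a) The rollout satisfies $\|Y_1-Z_N\|_{L^2}\le P^{-cq}$.*

*(b) Every measurable function $\hat Y$ of $(Y_0,PS_0,\dots,PS_{N-1})$ satisfies*
$$\mathbb P\big(|Y_1-\hat Y|\ge P^{-Cq}\big)\ge\tfrac12.$$

*Part (a) holds for any $b,\sigma,Y_0$ satisfying (A) and (H3).*

The two parts are proved in Appendices C and D. Taking $N=1$ and $q=K$ gives the one-step law.

**Corollary 2.** *Assume (H1)–(H3), and let $S^{\le K}_{0,1}$ be the signature of depth $K$. For all large $K$,*
$$e^{-CK^2}\le\big\|Y_1-\mathbb E[Y_1\mid Y_0,S^{\le K}_{0,1}]\big\|_{L^2}\le(d+1)^{-cK^2}.$$

For a fixed teacher, accuracy $\eta\to0$ therefore requires depth $\Theta(\sqrt{\log(1/\eta)})$. This amounts to $\exp\Theta(\sqrt{\log(1/\eta)})$ features, fewer than any power of $1/\eta$. Since $q\le\log_2P$, part (b) shows that no choice of $N,K,q$ improves this count beyond the constant in the exponent.

### 4.2 Splitting a Signature

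The upper bound rests on the following theorem, which does not involve the teacher. We have not optimised its numerical constants.

**Theorem 3.** *There is a universal $q_0$ with the following property. Let $q_0\le q\le K$, let $n$ be large in terms of $d$, and put $r=\lfloor q/10^5\rfloor$. There are an integer $M\le n$ and functions $g_0,\dots,g_M$ of $PS_{0,1}$, with values in $\mathbb G^r$ and time coordinates in $[0,1]$, such that:*

*(i) $g_0=1$, and $g_M$ is the truncation of $S_{0,1}$.*

*(ii) With probability at least $1-e^{-c\log^3n}$,*
$$\max_i\|S_{0,i/M}^{-1}\,g_i\|\le n^{-1/10^4},\qquad \sup_{|t-s|\le1/M}\|S_{s,t}\|\le n^{-1/10^4}.$$

*(iii) The $g_i$ can be computed in $n^{O(1)}$ exact arithmetic operations and comparisons.*

The proof is in Appendix B. With $h_i=S_{0,i/M}^{-1}g_i$, the computable increments are
$$g_i^{-1}g_{i+1}=h_i^{-1}\,S_{i/M,(i+1)/M}\,h_{i+1}.$$
The decoder runs a Taylor scheme of order $r$ on these increments. The factors $h_{i+1}$ and $h_{i+1}^{-1}$ of consecutive increments cancel to that order.

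### 4.3 Progressive Distillation

Start from the maps $G_k$ on $2^JN$ steps and halve the number of steps $J$ times. At each stage, and for each starting state, the child map is the conditional expectation of two composed parent steps given their merged partial signature.

**Corollary 4.** *Assume (A), (H3) and $P\ge P_0$. The resulting $N$-step student has $L^2$ error at most $CP^{-cq}$, with $C$ independent of $J$.*

**Remark 5.** The signature determines the output far more accurately than it determines the noise. For large $n$, every estimator of $W$ from $PS_{0,1}$ has uniform error at least $n^{-5}$ with probability at least $1/2$ (Appendix D). For $q=K$ this is $e^{-O(K)}$.

## 5 Conclusion

For early-stopped, exact-score teachers with analytic schedules and bounded nondegenerate data, the logarithm of the inverse distillation error has order $q\log(Nn)$. Steps and coordinates enter only through their product. The number of Brownian letters sets the order of convergence.

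**Limitations & Future Work.** The constants in the two exponents do not match, and ours are too poor to guide the choice of a small depth. The results concern a continuous-time teacher, exact features and population regression. We do not bound network size, sample size or numerical conditioning. For $q>1$ the features are not Gaussian, and we do not address their efficient simulation.

## Appendix A: Nondegeneracy of Signature Coordinates

**Lemma 6.** *Let $k\ge1$ and $F(t)=\sum_{|w|\le k}c_wS^w_{0,t}$, with deterministic coefficients and $\max_w|c_w|=1$. Then $\mathbb EF(t)^2$ is a polynomial in $t$ of degree at most $2k$. For a universal $C$,*
$$\int_0^1\mathbb EF(t)^2\,dt\ge(2dk)^{-Ck}.$$

*Proof.* Write $F=\sum\tilde c_wI^w$ in terms of iterated Itô integrals. Each $I^w$ is a combination of at most $2^k$ Stratonovich integrals, with coefficients bounded by $1$. These arise by replacing disjoint adjacent pairs $ii$, $i\ne0$, by $0$, with a factor $-\frac12$ for each pair. There are at most $2(d+1)^k$ words, so $\max|\tilde c_w|\ge\frac12(2d+2)^{-k}$.

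For $w=0^{a_0}i_10^{a_1}\cdots i_p0^{a_p}$, the kernel of $I^w_{0,t}$ against $dW^{i_1}\cdots dW^{i_p}$ is $\prod_jx_j^{a_j}/a_j!$. Here $x_0,\dots,x_p$ are the gaps into which the integration times cut $[0,t]$.

Group the words by their Brownian letters $\mathbf i=(i_1,\dots,i_p)$. This gives polynomial kernels $Q_{\mathbf i}$ of degree at most $k-p$, with $\partial^aQ_{\mathbf i}(0)=\tilde c_w$. The Itô isometry gives the first claim, and also
$$\int_0^1\mathbb EF^2\,dt=\sum_{\mathbf i}\int_{x\ge0,\ \sum x_j\le1}Q_{\mathbf i}(x)^2\,dx.$$
The domain contains the cube $[0,1/(k+1)]^{p+1}$. On a side of this cube, differentiation and evaluation at $0$ have norm at most $(2k)^C$ on polynomials of degree at most $k$ with the $L^2$ norm, as one sees in the Legendre basis. Applying at most $k$ differentiations and $k+1$ evaluations gives $|\tilde c_w|\le(2k)^{Ck}\|Q_{\mathbf i}\|_{L^2}$. ∎

## Appendix B: Splitting a Signature

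Set $m=\lfloor K/11\rfloor$ and $p=\lfloor q/22\rfloor$. Let $\mathcal U$ be the set of words of length $m$ with exactly $p$ Brownian letters, and let $D=|\mathcal U|$. Since $m/p\ge\max\{2,K/q\}$ and $p\ge q/44$,
$$D\ge(dm/p)^p\ge(edK/q)^{q/132}\ge n^{1/264}.\tag{2}$$
The function $q\log(edK/q)$ increases for $q\le K$, so it is at least $(q_0/\log q_0)\log(dK)$. By choosing $q_0$ large, we may therefore assume that $D$ exceeds any fixed power of $dK$, and that $m$ exceeds any fixed constant.

Put
$$M=\lfloor D^{1/10}/3\rfloor,\qquad \varepsilon=\frac1{3M},\qquad H=\log^2n,\qquad \ell=\lceil\log^3n\rceil,\qquad\delta=3\ell\varepsilon.$$
Then $D^{-1/10}\le\varepsilon\le2D^{-1/10}$.

We need two lemmas. The first finds sharply localised functions in the span of the signature coordinates.

**Lemma 7.** *With probability at least $1-e^{-c\log^3n}$, the bound (F2) holds with this $H$, and for every $\tau\in[0,1]$ there is a nonzero $f\in\mathcal V_{4m,2p}$ with*
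$$\int_0^1(t-\tau)^{2m}f^2\,dt\le2\delta^{2m}\int_0^1f^2\,dt.$$

*Proof.* Divide $[0,1]$ into $M$ windows $[a,a+3\varepsilon]$, and fix one of them.

*A function that is small in the past.* Choose coefficients $c_u$, measurable with respect to the path up to time $a$ and with $\max|c_u|=1$, such that
$$F^-(t)=\sum_{u\in\mathcal U}c_uS^{u0^m}_{a,t}$$
vanishes at $D-1$ equally spaced points of $[0,a]$, including the endpoints. This is possible because there are $D$ unknowns.

The $m$-th derivative of $F^-$ is $\sum c_uS^u_{a,t}$, which is bounded by $DH^m$ under (F2). For $t\in[0,a]$, interpolation at $m$ neighbouring zeros gives
$$|F^-(t)|\le\frac{DH^m}{m!}\Big(\frac m{D-2}\Big)^m\le D^{-0.9m}.$$
The case $a=0$ is trivial, since $F^-(a)=0$. On all of $[0,1]$ we have $|F^-|\le DH^{2m}\le D^{0.1m}$.

*It is not too small in the window.* Condition on the path up to time $a$. All words $u0^m$ have the same Brownian scaling. By Lemma 6, for $t\in[a+\varepsilon,a+2\varepsilon]$ the conditional $L^2$ norm of $F^-(t)$ is at least $\varepsilon^{2m}(dK)^{-Cm}$. By (F3) and the choice of $q_0$,
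$$|F^-(t)|\ge\varepsilon^{3m}$$
with conditional probability at least $0.999$. By Markov's inequality, with conditional probability at least $0.996$ this holds on three quarters of the middle third. Call the window *left-good* in that case.

*A function that is small in the future.* Construct $F^+$ in the same way, with base point $a+3\varepsilon$ and zeros in $[a+3\varepsilon,1]$. Its coefficients depend only on increments after the window. Running backwards from the base point gives an independent Brownian signature, up to a sign for each time letter. So the same estimates hold, and they define *right-good* windows.

*Good windows are frequent.* Take $\ell$ consecutive windows. By successive conditioning, the probability that at least half are not left-good is at most $2^\ell(0.004)^{\ell/2}\le2^{-\ell}$. Conditioning backwards gives the same bound for right-good windows. Hence, outside an event of probability $2M2^{-\ell}$, every such run contains a window that is both left-good and right-good.

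Given $\tau$, choose such a window inside $[\tau-\delta,\tau+\delta]$ and set $f=F^-F^+$. By (F1), $f\in\mathcal V_{4m,2p}$. Inside the window, $|f|\ge\varepsilon^{6m}$ on a set of measure at least $\varepsilon/2$. Outside it, $|f|\le D^{-0.8m}\le\varepsilon^{8m}$. The ratio of the two integrals is thus at most $\delta^{2m}+2\varepsilon^{4m-1}\le2\delta^{2m}$. ∎

The second lemma turns an average of signatures into a group element.

**Lemma 8.** *There is a polynomial map $\beta:\mathbb T^r\to\mathbb G^r$ that preserves level one and satisfies*
$$\beta(gx)=g\beta(x)\quad(g\in\mathbb G^r),\qquad\|\beta(x)\|\le3^r\|x\|.$$

*Proof.* Let $\pi_j$ be the Dynkin projection of level $j$ onto the Lie elements. It is $1/j$ times a signed sum of $2^{j-1}$ permutations of letter positions. Define
$$x^{(0)}=x,\qquad l_j=\pi_jx^{(j-1)},\qquad x^{(j)}=e^{-l_j}x^{(j-1)},\qquad\beta(x)=e^{l_1}\cdots e^{l_r}.$$
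Then $\|e^{\pm l_j}\|\le2\|x^{(j-1)}\|$. So $\|x^{(j)}\|\le3^j\|x\|$, and the norm bound follows by summing.

By construction, $g=\beta(x)$ solves $\pi_j(g^{-1}x)=0$ for all $1\le j\le r$. Suppose that $\tilde g\in\mathbb G^r$ is a different solution, and let $j\ge1$ be the lowest level at which $\tilde g^{-1}g$ is nonzero. That component is a Lie element, and it equals $(\tilde g^{-1}x)_j-(g^{-1}x)_j$. Applying $\pi_j$ shows that it vanishes, a contradiction. The solution is therefore unique, which gives $\beta(gx)=g\beta(x)$. ∎

**Proof of Theorem 3.** Let $\Phi_t=(S^w_{0,t})_{w\in\mathcal W_{4m,2p}}$, and define
$$B_\tau=\int_0^1(t-\tau)^{2m}\Phi_t\Phi_t^\top dt,\qquad A_w=\int_0^1S^w_{0,t}\,\Phi_t\Phi_t^\top dt\quad(|w|\le r).$$
By (F1), the entries of these matrices are fixed linear combinations of coordinates of $S_{0,1}$. The words involved have length at most $10m+1\le K$ and at most $4p+r\le q$ Brownian letters. So the matrices are linear functions of $PS_{0,1}$.

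With $B_\tau^+$ the pseudoinverse, put
$$x_\tau^w=\frac{\operatorname{tr}(B_\tau^+A_w)}{\operatorname{tr}(B_\tau^+A_\emptyset)},\qquad g_i=\beta(x_{i/M})\quad(0<i<M).$$
Define $g_0$ and $g_M$ by (i). Shuffle products can be computed by recursion on prefixes, and the other operations take place in spaces of dimension at most $n$. This proves (iii).

The tensor $x_\tau$ equals $\int S_{0,t}\,\omega_\tau(t)\,dt$, where $\omega_\tau$ is the probability density proportional to $k_\tau(t)=\Phi_t^\top B_\tau^+\Phi_t$. In particular, its time coordinate lies in $[0,1]$.

By continuity, every $\Phi_t$ lies in the range of $B_\tau$. For the function $f$ of Lemma 7, Cauchy–Schwarz therefore gives
$$k_\tau(t)\ge\frac{f(t)^2}{\int(s-\tau)^{2m}f(s)^2ds},\qquad\text{hence}\qquad\int k_\tau\ge\frac1{2\delta^{2m}}.$$
Also $\int(t-\tau)^{2m}k_\tau=\operatorname{rank}B_\tau\le n$. It follows that $\int(t-\tau)^{2m}\omega_\tau\le2n\delta^{2m}$.

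By Lemma 8, (F2) and Jensen's inequality,
$$\|S_{0,\tau}^{-1}\beta(x_\tau)\|=\Big\|\beta\Big(\int S_{\tau,t}\,\omega_\tau(t)\,dt\Big)\Big\|\le3^rH(2n)^{1/(5m)}\delta^{2/5}.$$
By (1), $3^r\le n^{2/10^5}$. For large $q_0$, $(2n)^{1/(5m)}\le n^{1/10^5}$. By (2), $\delta^{2/5}\le(6\ell)^{2/5}n^{-1/6600}$. The right side is thus at most $n^{-1/10^4}$ for large $n$. The second bound in (ii) follows from (F2), since $1/M\le\delta$. ∎

## Appendix C: The Upper Bound

On states $z=(t,y)$, consider the vector fields $V_0=(1,b)$ and $V_i=(0,\sigma e_i)$. For $w=i_1\cdots i_j$, let $V_w=V_{i_1}\cdots V_{i_j}$, acting as a differential operator. The Taylor step is
$$T(z,x)=\sum_{|w|\le r}x^w\,(V_w\mathrm{id})(z).$$
It adds $x^0$ to the time coordinate. We need its error with explicit dependence on $r$.

**Lemma 9.** *Assume (A). Let $r,R\ge1$ and $\Theta=CrR^3$, with $C$ large in terms of the teacher. Let $\Theta\rho\le\frac12$, and let $z=(t,y)$ with $t\in[0,1]$ and $|y|\le R$.*

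*(a) If $x,x'\in\mathbb G^r$ have norm at most $\rho$, then $|T(z,x)-z|\le1$ and*
$$|T(T(z,x),x')-T(z,xx')|\le(\Theta\rho)^{r+1}.$$

*(b) If $\|S_{t,u}\|\le\rho$ for all $u\in[t,t']$, then*
$$|(t',\Psi_{t,t'}(y))-T(z,S_{t,t'})|\le2(\Theta\rho)^{r+1}.$$

*Proof.* The fields are holomorphic and of size $O(R)$ on the ball of radius $\varrho=1/(2C_0R)$ around $z$. Cauchy's estimate on $r$ nested balls gives $|V_w\mathrm{id}|\le(C'rR^2)^{|w|}$ on the ball of radius $\varrho/2$, for $1\le|w|\le r$.

Write $\lambda\cdot x=(\lambda^{|w|}x^w)_w$. Suppose that $\lambda\in\mathbb C$, $|\lambda|\le1/(\Theta\rho)$ and $\|x\|\le2\rho$. Then $T(\cdot,\lambda\cdot x)$ moves points of the smaller ball by at most $\min\{\varrho,1\}/8$.

For (a), the function
$$\lambda\mapsto T(T(z,\lambda\cdot x),\lambda\cdot x')-T(z,\lambda\cdot(xx'))$$
is therefore holomorphic and bounded by $1$ on this disc. Choose piecewise linear paths with signatures $x$ and $x'$. Up to $O(\lambda^{r+1})$, both terms equal the flow of the fields $\lambda V_i$ along the concatenated path. So the function has a zero of order at least $r+1$ at the origin. The Schwarz lemma at $\lambda=1$ gives the claim.

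For (b), solve the teacher's equation from $z$ with the fields $\lambda V_i$. After integrating the noise term by parts, this is an ordinary integral equation in $W$. For $|\lambda|\le1/(\Theta\rho)$, the solution is holomorphic in $\lambda$ and stays within $O(R/\Theta)\le\min\{\varrho,1\}/2$ of $z$.

Its $j$-th Taylor coefficient in $\lambda$ is $\sum_{|w|=j}S^w_{t,t'}V_w\mathrm{id}(z)$. This holds for piecewise linear $W$ by iterating the chain rule, and it passes to the Stratonovich limit. By Cauchy's estimate the coefficient is at most $(\Theta\rho)^j$. Summing over $j>r$ proves (b). ∎

**Lemma 10.** *Assume (A) and (H3). There is a universal $c>0$ such that, for $P\ge P_0$ and every $k$,*
$$\|Y_{t_{k+1}}-G_k(Y_{t_k},PS_k)\|_{L^2}\le N^{-1}P^{-cq}.$$

*Proof.* Since $G_k(Y_{t_k},PS_k)=\mathbb E[Y_{t_{k+1}}\mid Y_{t_k},PS_k]$, it is enough to exhibit one decoder with this error. We enlarge the universal constant $q_0$ as needed.

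*Case $q<q_0$.* The features determine $\int t^jdW$ over the step for $j<K$. Let $\tilde W$ be the conditional mean of the Brownian increment path given these integrals. It has the correct endpoint, and $\mathbb E\int|W-W_{t_k}-\tilde W|^2dt\le Cd/(N^2K)$ by the Legendre expansion [17].

Solve the teacher's equation with driver $\tilde W$. Integration by parts and Grönwall's inequality bound the endpoint error by $C\int|W-W_{t_k}-\tilde W|\,dt$. Its $L^2$ norm is at most $CN^{-1}(NK)^{-1/2}$. By (1), $P\le C(NK)^{2q_0}$, and the claim follows.

*Case $q\ge q_0$.* Put $r=\lfloor q/10^5\rfloor$, $\rho=P^{-1/10^4}$ and $R=\log^2P$.

If $n>N$, apply Theorem 3 to the rescaled Brownian motion on the step. Scaling back is an automorphism of $\mathbb G^r$ that multiplies norms by at most $N^{-1/2}$. If $n\le N$, take $M=1$ and $g_0=1$, let $g_1$ be the depth-$r$ signature of the step, and apply (F2) to the rescaled path with $H=\log^2P$.

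Let $u_0,\dots,u_M$ divide the step equally. In both situations, the following hold outside an event of probability $Ce^{-c\log^3P}$:

- $g_i=S_{u_0,u_i}h_i$ with $\|h_i\|\le\rho$, and $h_0=h_M=1$;
- $\|S_{u_i,u}\|\le\rho$ for $u\in[u_i,u_{i+1}]$;
- $\sup_t|Y_t|\le R-3$.

The decoder starts from $z_0=(t_k,Y_{t_k})$ and computes
$$z_{i+1}=T(z_i,g_i^{-1}g_{i+1}).$$
It returns the spatial part of $z_M$, projected onto the ball of radius $R$. All time coordinates lie in the step, so the decoder is always defined.

For the analysis, set $\tilde z_i=T(z_i,h_i^{-1})$. Its time coordinate is exactly $u_i$. Write $s_i=S_{u_i,u_{i+1}}$ and $\xi=(3\Theta\rho)^{r+1}$. Two applications of Lemma 9(a) give
$$\tilde z_{i+1}=T\big(T(z_i,h_i^{-1}s_ih_{i+1}),h_{i+1}^{-1}\big)=T(z_i,h_i^{-1}s_i)+O(\xi)=T(\tilde z_i,s_i)+O(\xi).$$
Let $\Delta_i=|\tilde z_i-(u_i,Y_{u_i})|$. Lemma 9(b) and the Lipschitz bound on the flow yield
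$$\Delta_{i+1}\le e^{C_0(u_{i+1}-u_i)}\Delta_i+4\xi,\qquad\text{so}\qquad\Delta_i\le4e^{C_0}M\xi.$$
Here $M\le P$, $\Theta=O(\log^7P)$ and $r+1\ge q/10^5$. For $q_0$ and $P$ large, it follows that $\Delta_i\le P^{-2-cq}$.

These uses of Lemma 9 are justified by induction. If the spatial part of $z_i$ has norm at most $R-1$, then those of $\tilde z_i$ and $z_{i+1}$ have norm at most $R$. The bounds $\Delta_{i+1}\le1$ and $|z_{i+1}-\tilde z_{i+1}|\le1$ then restore the bound $R-1$ for $z_{i+1}$.

Finally, $\tilde z_M=z_M$. The exceptional event contributes at most $CRe^{-c\log^3P}$ to the $L^2$ error. This is smaller than $P^{-2-cq}$ for large $P$, because $q\le\log_2P$. ∎

**Proof of Theorem 1(a) and Corollary 4.** Each $G_k(\cdot,s)$ is an average of $e^{C_0/N}$-Lipschitz maps. The rollout error is therefore at most $e^{C_0}$ times the sum of the local errors. Lemma 10 gives part (a), after decreasing $c$.

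The maps produced by progressive distillation obey the same Lipschitz bound. Let $E_N$ be their largest local $L^2$ error on the $N$-step mesh, measured from the teacher's states. Conditional expectation is an $L^2$ contraction, so
$$E_N\le N^{-1}(Nn)^{-cq}+2e^{C_0/(2N)}E_{2N}.$$
Iterating up to the initial mesh gives $NE_N\le e^{C_0}\sum_{j\ge0}(2^jP)^{-cq}$. Summing the local errors proves the corollary. ∎

## Appendix D: The Lower Bound

We first show that a function cannot be predicted from polynomial features if it varies along their level sets.

**Lemma 11.** *Let $x$ be standard Gaussian in $\mathbb R^L$. Let $Q:\mathbb R^L\to\mathbb R^n$ be polynomial of degree at most $q$, and let $\Pi(x)$ be the orthogonal projection onto $\ker DQ(x)$. Let $\varphi\in C^2$ have first and second partial derivatives bounded by $\Lambda$. For every measurable $g$ and every $\eta>0$,*
$$\mathbb E\big[\mathbf 1_{\{|\varphi-g(Q)|<\eta\}}\,|\Pi\nabla\varphi|^2\big]\le C\Lambda\eta L^2nq.$$

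*Proof.* Choose a maximal family of rows of $DQ$ that is linearly independent at generic points, and call the resulting matrix $A$. Off a null algebraic set, $\Pi=I-A^\top(AA^\top)^{-1}A$. Each entry of $\Pi$ is thus a ratio of polynomials of degree at most $2nq$, and it is bounded by $1$.

On almost every coordinate line, such an entry has only removable singularities and at most $4nq$ monotone pieces. Its total variation is at most $8nq$. Hence $\mathbb E|\partial_i\Pi_{jk}|\le8nq$. For $u=\Pi\nabla\varphi$, this gives
$$\mathbb E|x\cdot u-\operatorname{div}u|\le C\Lambda L^2nq.$$

First let $g$ be smooth with compact support, so that $u\cdot\nabla(g\circ Q)=0$. Take $\chi=2\arctan$, which satisfies $\chi'\ge\mathbf 1_{[-1,1]}$. Gaussian integration by parts gives
$$\mathbb E\Big[\chi'\Big(\frac{\varphi-g(Q)}\eta\Big)|\Pi\nabla\varphi|^2\Big]=\eta\,\mathbb E\Big[\chi\Big(\frac{\varphi-g(Q)}\eta\Big)(x\cdot u-\operatorname{div}u)\Big].$$
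This proves the bound for such $g$. For measurable $g$, approximate almost surely under the law of $Q$ and apply Fatou's lemma. ∎

**Proof of Remark 5.** Let $x$ consist of the $L=2n$ normalised increments of $W^1$ on a uniform grid, and condition on the remaining Gaussian randomness. Then $PS_{0,1}$ is a polynomial in $x$ of degree at most $q$. Apply Lemma 11 to each $\varphi=x_i$ and sum over $i$. Since $\operatorname{tr}\Pi\ge n$, all the $x_i$ are predicted within $\eta$ with probability at most $C\eta n^3q$. A uniform error below $n^{-5}$ would give such a prediction with $\eta=2\sqrt{2n}\,n^{-5}$. ∎

We now use the structure of the score. By (H1), there is a unit vector $v$ such that $\langle v,x\rangle$ is not constant under $\mu$. Fix $y\in\mathbb R^d$, and near $z=0$ write
$$\phi(z)=v^\top\nabla b(0,y+zv)\,v=\sum_j\phi_jz^j.$$

**Lemma 12.** *There is an integer $B=B(y)$ such that, for every $q\ge1$, some $j\in(q,q+B]$ has $|\phi_j|\ge B^{-q}$.*

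*Proof.* We have $\phi(z)=\alpha(0)+\gamma(0)\kappa(0)(\log\mathcal L)''(\kappa(0)z)$, where
$$\mathcal L(z)=\int e^{z\langle v,x\rangle+\kappa(0)\langle x,y\rangle-\nu(0)|x|^2}\mu(dx).$$
The function $\mathcal L$ is entire and of exponential type. If it had no zeros, Hadamard's factorisation theorem would make $\log\mathcal L$ affine, and $\langle v,x\rangle$ would be constant. So $\phi$ is meromorphic and has a pole.

Let $z_*$ be a pole of least modulus. Multiply $\phi$ by a polynomial that removes the other poles of that modulus and makes the pole at $z_*$ simple. The $j$-th Taylor coefficient of the product is asymptotic to a nonzero multiple of $z_*^{-j}$. It is also a fixed linear combination of boundedly many consecutive coefficients of $\phi$. The claim follows for $B$ large enough. ∎

Condition on $Y_0=y$. Until the last step, constants may depend on upper bounds for $|y|$ and $B(y)$. For a large integer constant $A\ge4$, set
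$$L=P^A,\qquad\tau=1/L,\qquad\varepsilon=\tau^2.$$
Divide $[0,\tau]$ into intervals $I_1,\dots,I_L$ of length $\varepsilon$. Let $x_i$ be the increment of $\langle v,W\rangle$ over $I_i$, divided by $\sqrt\varepsilon$.

Put $J_t=\nabla\Psi_{0,t}(y)$ and $U_t=\sigma(t)J_t^{-1}$, and define
$$\psi_i=\frac1\varepsilon\int_{I_i}v^\top U_tv\,dt,\qquad\Gamma_i=\frac1\varepsilon\int_{I_i}PS_{0,t}\,dt\in\mathbb R^n.$$
Both depend only on the path up to the end of $I_i$, and $|\psi_i|\le C$.

**Lemma 13.** *For $A$ and then $P$ large enough, with probability at least $7/8$,*
$$\inf_{c\in\mathbb R^n}\ \max_i|\psi_i-\langle c,\Gamma_i\rangle|\ge\varepsilon^{Cq}.$$

*Proof.* Let $\Omega_a$ be the event that $|S^w_{s,t}|\le\tau^{|w|/3}$ for all $w$ and all $s,t\le a$. By (F2), $\mathbb P(\Omega_\tau)\to1$ as $P\to\infty$. On $\Omega_\tau$ we have $|\Gamma_i|_\infty\le1$.

*Step 1: only bounded $c$ matter.* Fix $c$ with $|c|_\infty=1$, and put $k=K+1$. Consider a block of $2k$ consecutive intervals starting at time $a$. By Chen's identity,
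$$\int_a^t\langle c,PS_{0,s}\rangle\,ds=\sum_wc_w(a)S^{w0}_{a,t},\qquad c_w(a)=\sum_uc_{uw}S^u_{0,a}.$$
The inverse relation is $c_w=\sum_uc_{uw}(a)S^u_{a,0}$. So $|c(a)|_\infty\ge1/n$ on $\Omega_a$.

Condition on a path up to time $a$ that lies in $\Omega_a$. By Lemma 6 and scaling, the second moment of this integral at $t=a+l\varepsilon$ is a polynomial in $l$ of degree at most $2k$. Its mean over $l\in[0,1]$ is at least $\varepsilon^{CK}$. By Lagrange interpolation, it is at least $4^{-k}\varepsilon^{CK}$ at some integer $l\in[0,2k]$.

By (F3), with conditional probability at least $1/2$, some interval of the block has $|\langle c,\Gamma_i\rangle|\ge2\varepsilon^{C_1K}$, for a suitable constant $C_1$. The probability that $\Omega_\tau$ holds and all $\lfloor L/2k\rfloor$ disjoint blocks fail is at most $2^{-\lfloor L/2k\rfloor}$.

Take a net of the sphere $|c|_\infty=1$ with mesh $\varepsilon^{C_1K}/n$. The logarithm of its size is $O(nK\log L)=o(L/K)$, because $K\le n\le P$ and $L\ge P^4$. By a union bound, with probability tending to one,
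$$\max_i|\langle c,\Gamma_i\rangle|\ge\varepsilon^{C_1K}|c|_\infty\quad\text{for all }c.$$
Since $\psi$ is bounded, it remains to treat $|c|_\infty\le C\varepsilon^{-C_1K}$.

*Step 2: $\psi_i$ is far from every polynomial of degree $q$ in $x_i$.* On $I_i=[a,a+\varepsilon]$, write
$$W_t-W_a=\zeta v\,\frac{t-a}\varepsilon+W^\circ_t,\qquad\zeta=\sqrt\varepsilon\,x_i,$$
where $W^\circ$ is independent of $x_i$. Condition on a past in $\Omega_a$, and on a path $W^\circ$ with $\sup|W^\circ|\le\tau^{1/3}$. The latter bound has probability at least $0.9$.

Let $\zeta$ range over a small complex disc of fixed radius. By (A), the solution is holomorphic in $\zeta$. Uniformly for $u\in[0,1]$,
$$Y_{a+u\varepsilon}=y+\sigma(0)\zeta uv+O(\tau^{1/3}),\qquad J_{a+u\varepsilon}^{-1}=I+O(\tau).$$
Since $U_t'=J_t^{-1}\big(\sigma'(t)I-\sigma(t)\nabla b(t,Y_t)\big)$, it follows that
$$\psi_i=v^\top U_av+\varepsilon\int_0^1(1-u)\big[\sigma'(0)-\sigma(0)\,\phi(\sigma(0)\zeta u)\big]du+O(\varepsilon\tau^{1/3}).$$
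The first term does not depend on $\zeta$, and the remainder is holomorphic.

Take $j$ from Lemma 12. For $|\zeta|\le\sqrt\varepsilon$, Cauchy's estimate gives
$$\frac{\partial_\zeta^j\psi_i}{j!}=\varepsilon\Big(-\frac{\sigma(0)^{j+1}\phi_j}{(j+1)(j+2)}+O(C^q\tau^{1/3})\Big).$$
The leading term in the bracket has modulus at least $C^{-q}$. By (1), $\tau\le2^{-Aq}$, so this term dominates when $A$ is large. Hence
$$|\partial_{x_i}^j\psi_i|/j!\ge C^{-q}\varepsilon^{1+j/2}\qquad\text{for }|x_i|\le1.\tag{3}$$

For fixed $c$, the quantity $\langle c,\Gamma_i\rangle$ is a polynomial in $x_i$ of degree at most $q<j$. Suppose that $|\psi_i-\langle c,\Gamma_i\rangle|\le2\theta$ on a subset of $[-1,1]$ of measure greater than $1$. This subset contains $j+1$ points at mutual distance at least $1/j$. The divided difference at these points has modulus at most $2\theta(2j)^j/j!\le2\theta(2e)^j$. For $\theta=\varepsilon^{C_2q}$ with $C_2$ large, this contradicts (3).

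The Gaussian density exceeds $0.24$ on $[-1,1]$. So, given a past in $\Omega_a$, we have $|\psi_i-\langle c,\Gamma_i\rangle|>2\theta$ with probability at least $1/5$.

*Step 3: union bound.* For fixed $c$, the probability that $\Omega_\tau$ holds and all $L$ residuals are at most $2\theta$ is at most $(4/5)^L$. A net of the cube $|c|_\infty\le C\varepsilon^{-C_1K}$ with mesh $\theta/n$ has size $\exp O(nK\log L)=\exp o(L)$. With probability tending to one, every $c$ in the cube therefore leaves some residual of at least $\theta$. ∎

**Proof of Theorem 1(b).** Condition on $Y_0=y$ and on all the Brownian randomness independent of $x=(x_1,\dots,x_L)$. Then $Q(x)=PS_{0,\tau}$ is a polynomial of degree at most $q$. Since $\tau\le1/N$, Chen's identity shows that $\hat Y$ is a measurable function of $Q(x)$.

The output $Y_1$ has bounded first and second partial derivatives in $x$, because $\nabla b$ and $\nabla^2b$ are bounded. Variation of constants gives
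$$\partial_{x_i}Y_1=\frac1{\sqrt\varepsilon}\,J_1\int_{I_i}U_tv\,dt,\qquad\partial_{x_i}S_{0,\tau}=\frac1{\sqrt\varepsilon}\int_{I_i}S_{0,t}\,v\,S_{t,\tau}\,dt.$$

By the second formula and (F1), each row of $DQ$ has the form $(\langle c,\Gamma_i\rangle)_i$ for some $c\in\mathbb R^n$. Now $|\Pi\psi|$ is the distance from $\psi=(\psi_i)_i$ to the row space of $DQ$. So $|\Pi\psi|\ge\varepsilon^{Cq}$ on the event of Lemma 13.

By the first formula, $\sqrt\varepsilon\,\psi=\sum_{k=1}^d(v^\top J_1^{-1})_k\nabla_xY_1^k$, and these coefficients are bounded. Hence
$$\varepsilon|\Pi\psi|^2\le C\sum_{k=1}^d|\Pi\nabla_xY_1^k|^2.$$

Apply Lemma 11 to each $Y_1^k$, sum over $k$, and integrate over the remaining Brownian randomness. This gives
$$\mathbb P\big(|Y_1-\hat Y|<\eta\mid Y_0=y\big)\le\frac18+C\eta L^2nq\,\varepsilon^{-1-2Cq}.$$
The right side is at most $1/4$ for $\eta=P^{-C'q}$ with $C'$ large.

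The constants depend on $y$ only through bounds on $|y|$ and on the least admissible $B(y)$, which is a finite Borel function. They can therefore be chosen uniformly on a set of initial states of probability at least $2/3$. It follows that $\mathbb P(|Y_1-\hat Y|\ge P^{-C'q})\ge\frac23\cdot\frac34=\frac12$. ∎
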